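\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\err}{\operatorname{err}}

\title{Seeded Double Oracle and the Optimal Size of\\ Restricted Games in Extensive-Form Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double Oracle (DO) methods solve an Extensive-Form Game by building only a part of it, and their sample complexities are stated in terms of the size $X$ of that part. It is commonly expected that $X$ follows the support of a Nash equilibrium. We show that its worst case is governed by a different quantity, the \emph{width} $w$, which is the largest number of terminal sequences in one pure strategy. Consider games with $N$ terminal sequences, at fixed width and fixed small accuracy. The smallest restricted game that $k$ best responses can guarantee has size $\tilde\Theta(N/k^{1/w})$, up to the point where the two costs balance. Hence the optimal value of $k+X$ is $\tilde\Theta(N^{w/(w+1)})$. This exponent was known only in the normal-form case $w=1$. The upper bound is attained by a new method, Seeded Double Oracle, which we analyze with the Kahn--Kalai theorem. A second instance of the method needs only $\tO(N^{1-2^{-w}})$ episodes and best responses, which is sublinear for every fixed width. The lower bound holds for all randomized algorithms with exact best responses to arbitrary mixed strategies. At logarithmic width it is nearly linear in $N$, although the equilibrium is unique, pure and of logarithmic size.
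\end{abstract}

\noindent\textbf{Keywords:} Double Oracle, Extensive-Form Games, Sample Complexity, Best Response, Lower Bounds

\section{Introduction}

Regret minimization approximates a Nash equilibrium (NE) of a zero-sum Extensive-Form Game (EFG) at a cost that grows with the number $|S|$ of information sets \citep{cfr,mccfr}. Double Oracle (DO) methods \citep{do,sdo,xdo} try to avoid this cost. They work in a restricted game and enlarge it with best responses (BRs), in the hope that it stays small.

\citet{tang24} study these methods in a common framework, Regret-Minimizing Double Oracle (RMDO). For suitable expansion frequencies they obtain sample complexities polynomial in the size $X$ of the final restricted game. To compare with regret minimization, they read $X$ as the size of the game spanned by equilibrium supports, and conclude that DO wins when the support is small. But $X$ is an outcome of the run, and the only bound available beforehand is the size of the whole game. The case for DO therefore rests on the following question.

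\begin{center}
\textit{\textbf{Q: How small a restricted game can any algorithm guarantee,\\ and which property of the game decides this?}}
\end{center}

We answer it up to logarithmic factors. Suppose that each player has at most $N$ terminal sequences and that each pure strategy plays at most $w$ of them. We call $w$ the \emph{width}. It counts the contingencies that one plan must cover. A normal-form game has width $1$. A player who makes any number of moves, but receives only $c$ binary signals, has width at most $2^c$. Our main result (Theorem~\ref{thm:tight}) says that
\[
\text{shrinking the game by a factor } m \text{ takes } \tilde\Theta(m^{w}) \text{ best responses,}
\]
for $m$ up to about $N^{1/(w+1)}$. If $k$ denotes the number of BR calls, the optimal value of $k+X$ is thus $\tilde\Theta(N^{w/(w+1)})$. For $w=1$ this is the square-root law of \citet{hk}. We find that their quadratic speedup already fails at $w=2$, and that no polynomial speedup survives when the width is unbounded.

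For the upper bound we introduce \textbf{Seeded Double Oracle (SeedDO)}, which places random sequences in the restricted game before the run starts. Its parameter is a \emph{seeding function}. A constant seeding function attains the optimal tradeoff. A decreasing one solves the game with $\tO(N^{1-2^{-w}})$ sampled episodes and BR calls. To our knowledge this is the first worst-case guarantee for DO that is sublinear in $N$ at any width above $1$.

For the lower bound we construct games in which best responses reveal a $w$-digit counter one step at a time. These games have a unique NE, which is pure and plays only $w$ terminal sequences. So small support does not make the restricted game small, for RMDO or for any other DO method.

Table~\ref{tab} summarizes the results. The exponent of $k+X$ is settled. For the number of episodes, our upper and lower exponents do not match when $w\ge2$.

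\begin{table}[t]
\centering
\caption{Worst-case cost of reaching an $\epsilon$-NE. Factors polynomial in $w$, $\log N$ and $1/\epsilon$ are omitted, and so is the dependence on depth in the first row. The lower bounds use $\epsilon=1/(120w)$.}
\label{tab}
\small
\begin{tabular}{@{}lcccc@{}}
\toprule
Method & Width & BR calls $k$ & Restricted game $X$ & Episodes $E$\\
\midrule
No oracle \citep{bai,fiegel} & any & $0$ & $N$ & $N$\\
\citet{hk} & $1$ & $\sqrt N$ & $\sqrt N$ & $\sqrt N$\\
\textbf{SeedDO, constant seeding} & $w$ & $m^w$ & $N/m+m^w$ & $Nm^{w-2}+m^w$\\
\textbf{SeedDO, decreasing seeding} & $w$ & $N^{1-2^{-w}}$ & $N^{1-2^{-w}}$ & $N^{1-2^{-w}}$\\
\midrule
\textbf{Lower bound, tradeoff} & $w$ & \multicolumn{3}{c}{$k\gtrsim m^w$ or $X\gtrsim N/m$, for $m^{w+1}\lesssim N$}\\
\textbf{Lower bound, total} & $w$ & \multicolumn{3}{c}{$k+X\gtrsim N^{w/(w+1)}$}\\
\bottomrule
\end{tabular}
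\end{table}

\section{Preliminaries and Related Works}

\subsection{Two-Player Extensive-Form Games}

We consider finite two-player zero-sum EFGs with perfect recall. Player 1 maximizes a terminal payoff in $[0,1]$, and player 2 minimizes it. A \textbf{sequence} of a player is the list of her information sets (infosets) and actions along a history. It is \textbf{terminal} if no other sequence of that player extends it. Each player has at most $N\ge2$ terminal sequences.

A pure strategy \emph{plays} a sequence if it selects every action in it. Pure strategies are taken in reduced form, and we identify each one with the set of terminal sequences that it plays. The \textbf{width} $w$ is an upper bound on the size of these sets. Each player then has at most $(N+1)^w$ pure strategies. We write $\Pi$ for those of player 1.

For mixed strategies $x,y$, let $v(x,y)$ be the expected payoff. The \textbf{exploitability} is
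\[
e(x,y)=\max_{x'}v(x',y)-\min_{y'}v(x,y'),
\]
and $(x,y)$ is an \textbf{$\epsilon$-NE} if $e(x,y)\le\epsilon$. A tilde, as in $\tO$, hides factors polynomial in $w$, $\log N$ and $1/\epsilon$.

\subsection{Restricted Games and Their Cost}

An algorithm knows the sequences and pure strategies of both players. It maintains a \textbf{restricted game}, which is a set of terminal sequences that it may enlarge at will. A terminal history is \emph{covered} if each player's sequence in it is a prefix of a member of this set. The algorithm has three operations.
\begin{itemize}
\item It may \emph{read} the payoffs and chance probabilities of all covered histories.
\item It may play an \emph{episode} with any two mixed strategies, and observe both players' sequences and the payoff. If the resulting history is not covered, at most two sequences are added to cover it.
\item It may \emph{call the BR oracle} on any mixed strategy of either player. The oracle returns an exact pure best response, in reduced form.
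\end{itemize}
We write $X$ for the final size of the restricted game and $E$ for the number of episodes. A call is \emph{internal} if its argument is supported on pure strategies contained in the restricted game, and \emph{external} otherwise. An internal call is \emph{idle} if its answer has already been returned for that player. We write $k$ for the number of calls that are not idle. Excluding idle calls strengthens the lower bound. Our upper bounds hold with all calls counted.

\citet{tang24} measure $X$ in infosets and use $k$ for the number of restricted games. Section~\ref{sec:compare} restates our lower bound in those terms.

\subsection{Regret Minimization and Double Oracle Methods}

Without an oracle, the number of episodes needed to learn an $\epsilon$-NE is essentially linear in the number of sequences \citep{bai,fiegel,yzhang}. DO was introduced for normal-form games by \citet{do}, and carried to EFGs by \citet{sdo} and \citet{xdo}. Its combination with regret minimization is analyzed by \citet{tang23,tang24}.

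Most lower bounds for DO concern a fixed expansion rule. \citet{zs} give exponential bounds for the version that maintains normal-form populations. \citet{lihuang} show that interior meta-solvers escape one of those constructions, while no meta-solver escapes the bigger-number games. \citet{global} construct a hard matrix game for each meta-solver that sees only restricted payoffs. \citet{dh} escape bigger-number games by perturbing payoffs inside the oracle, which is a stronger form of access than ours.

The closest work is that of \citet{hk}, who give matching $\tilde\Theta(\sqrt N)$ bounds for $N\times N$ matrix games with BR oracles. We build on two of their ideas. One is to combine a random sample of actions with past best responses, in the spirit of \citet{aldous}. The other is to hide a chain of good actions among many bad ones. Applied to the normal form of an EFG, their upper bound is $N^{w/2}$, which saves nothing for $w\ge2$.

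\section{Seeded Double Oracle}

SeedDO maintains restricted strategies of player 1 and lets player 2 respond to them. It is specified by the following parameter.

\begin{definition}[Seeding Function]
A seeding function is a list of reals $m_1\ge\dots\ge m_w\ge1$ whose product is at most $N$. Put $J_0=1$ and $J_j=m_1\cdots m_j$.
\end{definition}

The seed set $R_j$ contains roughly a $1/m_j$ fraction of the terminal sequences of player 1. Its purpose is to complete a good strategy of which all but $j$ sequences are already known.

Algorithm~\ref{alg} runs for $T=\tO(J_w)$ rounds. For each \emph{scale} $B\in\{B_0,2B_0,4B_0,\dots,T\}$, the rounds are cut into consecutive \emph{blocks} of length $B$, as in strongly adaptive online learning \citep{dgs}. Each block has its own stochastic regret minimizer, which works on seeds and recent best responses. In every round, the subroutine \textsc{Solve} finds a nearly least exploitable mixture of the active minimizers, as in Anytime DO \citep{ado}. It also finds a strategy of player 2 that holds all of them down. Player 1 then best responds to the \emph{overall} average of these strategies. The quantities $B_0,P=\tO(1)$, the horizon $T$ and both subroutines are specified in Appendix~\ref{app:upper}.

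\begin{algorithm}[t]
\caption{Seeded Double Oracle}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} seeding function $(m_j)$ and accuracy $\epsilon$. Put $\delta=\epsilon/10$ and fix any $\pi_0\in\Pi$.
\STATE For each $j$, put each terminal sequence of player 1 in $R_j$ independently with probability $\min\{1,P/m_j\}$.
\FOR{$t=1,\dots,T$}
\FOR{each scale $B$ that divides $t-1$}
\STATE Start a new regret minimizer of scale $B$ on the strategies contained in
\[
K=\bigcup_{j:\,B_0J_j\le B}R_j\ \cup\bigcup_{\tau\ge0:\ 0\le t-1-\tau\le 2B/\delta}\pi_\tau .
\]
\ENDFOR
\STATE Let $z_t^B$ be the current mixed strategy of the minimizer of scale $B$.
\STATE Compute $(x_t,y_t)=\textsc{Solve}(\{z^B_t\}_B)$ and update every minimizer against $y_t$.
\STATE Let $\pi_t$ be a best response to $(y_1+\dots+y_t)/t$.
\ENDFOR
\STATE \textbf{Output:} $\bar x=\frac1T\sum_t x_t$ and $\bar y=\frac1T\sum_t y_t$.
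\end{algorithmic}
\end{algorithm}

The restricted game consists of $\pi_0$, the seeds and all best responses. Every call is internal, and payoffs are observed only through episodes.

\subsection{Convergence Guarantee and Sample Complexity}

\begin{theorem}\label{thm:upper}
For every game of width at most $w$, every $\epsilon\in(0,1]$ and every seeding function, with probability at least $2/3$ SeedDO outputs an $\epsilon$-NE and has
\[
k=\tO(J_w),\qquad X=\tO\Big(\frac N{m_w}+J_w\Big),\qquad
E=\tO\Big(J_w+J_w\sum_{j=1}^w\frac{N}{m_jJ_j}\Big).
\]
\end{theorem}

The proof counts \emph{records}, which are rounds where a discounted cumulative exploitability reaches a new maximum. The best response of a record does well on every interval that ends at the record. Consider those responses that contain a given set of known sequences. If their remaining parts were spread out, the seeds would complete the set to a strategy that also does well, and the regret minimizers exclude this. By the Kahn--Kalai theorem \citep{pp}, the remaining parts must then cluster on a few further sequences. This can be repeated at most $w$ times, so there are only $\tO(J_w)$ records.

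\subsection{Schemes of Seeding Function}

Substituting two seeding functions in Theorem~\ref{thm:upper} gives the following.

\begin{corollary}[Constant Seeding]\label{cor:const}
If $m_j=m$ for all $j$, then $k=\tO(m^w)$ and $X=\tO(N/m+m^w)$. The choice $m=N^{1/(w+1)}$ gives $k+X=\tO(N^{w/(w+1)})$.
\end{corollary}

Constant seeding keeps the restricted game small, but short blocks explore the same seeds many times. Giving short blocks fewer seeds avoids this.

\begin{corollary}[Decreasing Seeding]\label{cor:dec}
If $m_j=N^{2^{-j}}$, then $m_jJ_j=N$ for all $j$, and $k+X+E=\tO(N^{1-2^{-w}})$.
\end{corollary}

\section{A Matching Lower Bound for All Algorithms}

\subsection{The Counter Game}

Fix integers $w\ge1$ and $m\ge2$. Put $M=m^w$ and $L=\lceil\log_2(16wM)\rceil$, and take any integer
\begin{equation}\label{eq:n}
n\ge2^{15}w^2Lm .
\end{equation}
A \emph{node} of level $j\in\{1,\dots,w\}$ is a string of $j$ digits in base $m$, which we also read as an integer. A node $u$ of level $j$ has a secret \emph{key} $\kappa_u\in\{1,\dots,n_j\}$, where $n_j=nm^{w-j}$.

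\begin{definition}[Counter Game]
Chance draws $j\in\{1,\dots,w\}$ uniformly and hides it. Each player, without observing the other, chooses digits one at a time. After her $j$-th digit she is told to stop and to guess the key of her node. Let $u,u'$ be the nodes of players 1 and 2, and put $\Delta=u-u'$. Let $\chi,\chi'\in\{0,1\}$ indicate that the respective guesses are wrong. The payoff is $\frac12+\frac1{28}A_j$, where $h(t)=t/(1+|t|)$ and
\begin{equation}\label{eq:pay}
A_j=\mathbf 1[j=w]\sgn\Delta-\frac{h(\Delta/m)}{2w}-4\chi\,(2+\sgn\Delta)+4\chi'(2-\sgn\Delta).
\end{equation}
\end{definition}

The game has perfect recall, and $|A_j|\le14$. A pure strategy consists of a \emph{bid} $b\in\{0,\dots,M-1\}$, which is a node of level $w$, and one guess for each prefix of $b$. So the width is $w$, and each player has
\[
N=\sum_{j=1}^w m^jn_j=wnM
\]
terminal sequences. A wrong guess is always strictly worse than the right one, so a best response is determined by its bid. The oracle breaks ties by any fixed order on bids.

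The first term of \eqref{eq:pay} is a bigger-number game \citep{zs}. The second is a small toll on high bids. The remaining terms fine a wrong guess, more heavily when the guesser is ahead. It therefore pays to stay behind an opponent who does not know her keys, which keeps the oracle from revealing high bids. To skip a stretch of bids, an algorithm must find a key, and longer stretches are protected by larger key spaces.

\begin{theorem}\label{thm:lower}
The Counter Game has a unique NE, in which both players bid $M-1$ and guess correctly. Let the keys be independent and uniform, and let $\epsilon\le1/(120w)$. For every randomized algorithm, the probability that it outputs an $\epsilon$-NE while
\[
k\le\frac{m^w}{4}\qquad\text{and}\qquad X\le\frac{N}{500\,wm}
\]
is at most $1/6$.
\end{theorem}

The theorem allows external calls of any support and any precision. It thus covers uniform initialization, exploration mixtures and policies given by function approximators. Together with Corollary~\ref{cor:const} it answers our question.

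\begin{theorem}[Optimal Tradeoff]\label{thm:tight}
Fix $w\ge1$ and $0<\epsilon\le1/(120w)$. Consider algorithms that, on every game of width at most $w$ with at most $N$ terminal sequences per player, output an $\epsilon$-NE within their budget with probability at least $2/3$. There is $c_w>0$ such that, for a budget of $1\le k\le c_w(N/\log N)^{w/(w+1)}$ calls, the smallest possible budget for the restricted game is
\[
X=\tilde\Theta\big(N/k^{1/w}\big).
\]
The smallest possible budget for $k+X$ is $\tilde\Theta(N^{w/(w+1)})$.
\end{theorem}

\subsection{Comparison to Regret Minimization}\label{sec:compare}

We now return to the role of the equilibrium support. Call a DO method \emph{plain} if its restricted game is the union of the responses returned so far, and all its calls are internal except for two initial ones. RMDO is plain for every frequency function, with or without warm starting or stochastic regret minimization.

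\begin{corollary}\label{cor:support}
There are arbitrarily large games with two actions per infoset whose unique NE is pure and plays actions at only $\mathcal O(\log^2|S|)$ infosets, with the following properties for some $\epsilon=\Theta(1/\log|S|)$. Suppose an algorithm finds an $\epsilon$-NE of each of these games with probability at least $2/3$. Then, in the worst case:
\begin{enumerate}
\item its number of BR calls plus its number of visited terminal nodes is $\Omega(|S|/\log^4|S|)$;
\item if it is plain, its final restricted game has $\Omega(|S|/\log^4|S|)$ infosets;
\item if it is an instance of RMDO, it constructs $\Omega(|S|/\log^4|S|)$ restricted games.
\end{enumerate}
\end{corollary}

The final restricted game can thus be superpolynomially larger than the game spanned by the equilibrium. Bounds stated in terms of the former do not become bounds in terms of the latter. More strongly, no algorithm has a guarantee of the form $|S|^{1-c}\,\mathrm{poly}(\text{support size},1/\epsilon)$ with $c>0$, even if a best response costs one unit. In contrast, Corollary~\ref{cor:dec} gives a polynomial saving over oracle-free learning at every fixed width.

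\section{Conclusion}

We determined how much of an extensive-form game an algorithm with a best-response oracle must build in the worst case. The answer depends on the width, and a small equilibrium support does not improve it. Random seeding attains the optimal tradeoff between best responses and restricted game size.

The results have three limits. First, for $w\ge2$ we only place the exponent of episodes plus calls between $1-1/(w+1)$ and $1-2^{-w}$. Second, we count queries, and make no claim about the time spent inside or outside the oracle. Third, our oracle returns only a reduced strategy. An oracle that also reveals optimal actions at infosets the response never reaches is more informative, and Theorem~\ref{thm:lower} does not apply to it.

\appendix

\section{Proof of the Upper Bound}\label{app:upper}

Recall that $\delta=\epsilon/10$. Define
\[
\Lambda=\ln\frac{2000N(N+1)^w}{\delta^2},\qquad
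B_0=\Big\lceil\frac{16\Lambda}{\delta^2}\Big\rceil,\qquad
c_0=\frac{2B_0}{\delta},\qquad
r=\Big\lceil\frac{\ln(4(N+1)^w)}{2\delta^2}\Big\rceil .
\]
Let $T$ be the smallest number of the form $B_02^i$ with $T\ge4c_0J_w/\delta$. The total number of blocks is less than $2T/B_0\le32N/\delta^2$. With the constant $C_0$ of Theorem~\ref{thm:pp} below, put
\[
\Gamma=1+\lfloor\log_{1+\delta}T\rfloor,\qquad
Q=\big\lceil\log_2\big(20w(N+1)^{w(r+2)}\big)\big\rceil,\qquad
P=C_0\,\Gamma\,Q\log_2(w+1).
\]
Then $T=\tO(J_w)$, and the other quantities defined here are $\tO(1)$.

\subsection{The Two Subroutines}

Both subroutines are standard. The first is exponential weights with an outcome-sampling estimator. The second follows \citet{fs}.

\begin{lemma}[Regret Minimizer]\label{lem:rm}
Let $K$ be a set of $d$ terminal sequences such that $\Pi_K=\{\pi\in\Pi:\pi\subseteq K\}$ is nonempty, and let $B\ge B_0$. There is a procedure that chooses mixtures $z_t$ over $\Pi_K$ against adaptively chosen $y_1,\dots,y_B$, choosing $z_t$ before it is given $y_t$, with the following properties. It uses at most $B+2dB_0$ episodes, all with strategies in $\Pi_K$. With probability at least $1-\delta^2/(1000N)$,
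\[
\max_{\pi\in\Pi_K}\sum_{t=1}^B\big(v(\pi,y_t)-v(z_t,y_t)\big)\le\delta B .
\]
\end{lemma}

\begin{proof}
For every element of $K$ that lies in some member of $\Pi_K$, select one such member. Let $\mu$ be uniform over these selections. For a sequence $\sigma$, let $\mu(\sigma)$ be the probability that a draw from $\mu$ plays $\sigma$. If some member of $\Pi_K$ plays $\sigma$, then it plays a terminal extension of $\sigma$, so $\mu(\sigma)\ge1/d$.

Play an episode with $(\mu,y_t)$. Let $\sigma$ be the sequence of player 1 and $a$ the payoff. For $\pi\in\Pi_K$ put $Z(\pi)=a\,\mathbf 1[\pi\text{ plays }\sigma]/\mu(\sigma)$. Player 1 contributes the factor $\mu(\sigma)$ to the probability of a terminal history, so $\Ex Z(\pi)=v(\pi,y_t)$. Also $0\le Z(\pi)\le d$, and hence $\Ex Z(\pi)^2\le d$.

Let $\hat v_t(\pi)$ be the average of $\nu=\lceil2dB_0/B\rceil$ independent copies. This uses $\nu B\le B+2dB_0$ episodes in total. Put $\rho=d/\nu\le B/(2B_0)$ and $\eta=\delta B_0/(4B)$, and let $z_t(\pi)\propto\exp(\eta\sum_{\tau<t}\hat v_\tau(\pi))$.

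We have $\eta\le1$ and $\eta\rho\le1$. Condition on the past and on $y_t$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
\[
\Ex\, e^{\pm\eta\hat v_t(\pi)}\le e^{\pm\eta v(\pi,y_t)+\eta^2\rho},
\qquad
\sum_\pi z_t(\pi)e^{\eta v(\pi,y_t)}\le e^{\eta v(z_t,y_t)+\eta^2}.
\]
Therefore both
\[
\sum_{\pi\in\Pi_K}\exp\Big(\eta\sum_{\tau\le t}\big(\hat v_\tau(\pi)-v(z_\tau,y_\tau)\big)-t\eta^2(1+\rho)\Big)
\]
and
\[
\sum_{\pi\in\Pi_K}\exp\Big(\eta\sum_{\tau\le t}\big(v(\pi,y_\tau)-\hat v_\tau(\pi)\big)-t\eta^2\rho\Big)
\]
are supermartingales with initial value at most $(N+1)^w$. By Markov's inequality both are at most $e^\Lambda$ at $t=B$, except with probability $\delta^2/(1000N)$. In that case the regret is at most
\[
\frac{2\Lambda}\eta+\eta B(1+2\rho)\le\frac{8\Lambda B}{\delta B_0}+\frac{\delta B}2\le\delta B.\qedhere
\]
\end{proof}

\paragraph{The subroutine \textsc{Solve}.}
Given mixed strategies $z^1,\dots,z^H$, run Hedge over them for $I=\lceil\ln(2H)/\delta^2\rceil$ steps. In step $i$, ask for a best response $\pi'_i$ of player 2 to the current mixture $\xi_i$. Estimate each $v(z^a,\pi'_i)$ by an average of episodes, and give these estimates to Hedge as gains. Return the average $x$ of the $\xi_i$ and the average $y$ of the $\pi_i'$.

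By Hoeffding's inequality, $\tO(1)$ episodes per estimate make all estimates of the run $\delta$-accurate with probability at least $0.95$. The regret of Hedge is at most $\sqrt{(I/2)\ln H}\le\delta I$ \citep[Theorem~2.2]{cbl}. So for every $a$,
\[
v(z^a,y)\le\frac1I\sum_i\min_{y'}v(\xi_i,y')+3\delta\le\min_{y'}v(x,y')+3\delta .
\]
Writing $v_t=\min_{y'}v(x_t,y')$, we obtain
\begin{equation}\label{eq:solve}
v(z_t^B,y_t)\le v_t+3\delta\qquad\text{for all rounds $t$ and scales $B$.}
\end{equation}

\subsection{The Seeds}

A family $\mathcal F$ of subsets of a finite set is \emph{$q$-small} if there is a family $\mathcal G$, called a cover, such that every member of $\mathcal F$ contains a member of $\mathcal G$ and $\sum_{G\in\mathcal G}q^{|G|}\le1/2$. The empty family is $q$-small, and so is every subfamily of a $q$-small family.

\begin{theorem}[\citealp{pp}]\label{thm:pp}
There is an absolute constant $C_0$ with the following property. Suppose that all members of $\mathcal F$ have size at most $w$ and that $\mathcal F$ is not $q$-small. Keep each element of the ground set independently with probability $\min\{1,C_0q\log_2(w+1)\}$. Then the kept set contains a member of $\mathcal F$ with probability at least $1/2$.
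\end{theorem}

The strategies $y_t$ depend on the seeds, so we need a statement that holds for all opponents at once. For a mixed strategy $y$, a real $\theta$ and a set $C$ of at most $w$ terminal sequences, let
\[
\mathcal F(y,\theta,C)=\{\pi\setminus C:\ \pi\in\Pi,\ C\subseteq\pi,\ v(\pi,y)\ge\theta\}.
\]

\begin{lemma}[Seeds]\label{lem:seed}
With probability at least $0.95$, the following holds for all $1\le j\le w$ and all $y,\theta,C$. If $\mathcal F(y,\theta,C)$ is not $(\Gamma/m_j)$-small, then some $\pi\in\Pi$ with $\pi\subseteq C\cup R_j$ has $v(\pi,y)\ge\theta-2\delta$.
\end{lemma}

\begin{proof}
Call $\hat y$ \emph{sparse} if it is the average of $r$ pure strategies. There are at most $(N+1)^{wr}$ sparse strategies, and each has at most $(N+1)^w$ nonempty superlevel sets in $\Pi$. So there are at most $(N+1)^{w(r+2)}$ nonempty families $\mathcal F(\hat y,\theta,C)$ with $\hat y$ sparse.

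Fix $j$ and one such family that is not $(\Gamma/m_j)$-small. If $P\ge m_j$, then $R_j$ contains every member of the family. Otherwise $R_j$ can be coupled to contain $Q$ independent samples of rate $C_0(\Gamma/m_j)\log_2(w+1)$. By Theorem~\ref{thm:pp}, it then contains a member except with probability $2^{-Q}$. By the choice of $Q$, with probability at least $0.95$ this succeeds for all $j$ and all such families.

Now let $y$ be arbitrary. Sampling $r$ strategies from $y$ and applying Hoeffding's inequality shows that some sparse $\hat y$ has $|v(\pi,y)-v(\pi,\hat y)|\le\delta$ for all $\pi\in\Pi$ \citep{alt,ly}. Then $\mathcal F(y,\theta,C)\subseteq\mathcal F(\hat y,\theta-\delta,C)$. If the first family is not small, neither is the second. Hence some $\pi\subseteq C\cup R_j$ has $v(\pi,\hat y)\ge\theta-\delta$, and so $v(\pi,y)\ge\theta-2\delta$.
\end{proof}

By Markov's inequality, $|R_j|\le20wPN/m_j$ for all $j$ with probability at least $0.95$. From now on we assume this, inequality \eqref{eq:solve}, the conclusion of Lemma~\ref{lem:seed}, and the conclusion of Lemma~\ref{lem:rm} for every block. The total failure probability is at most $0.15+0.032<1/3$.

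\subsection{Counting Records}

Put $g_t(\pi)=v(\pi,y_t)-v_t\in[-1,1]$ and $R_0=\emptyset$.

\begin{lemma}[Intervals]\label{lem:int}
Let $0\le j\le w$ and $0\le t_0<t_1\le T$, and suppose that $\lambda=t_1-t_0\ge c_0J_j$. Then every $\pi\in\Pi$ with $\pi\subseteq\pi_{t_0}\cup R_j$ satisfies $\sum_{t_0<t\le t_1}g_t(\pi)\le6\delta\lambda$.
\end{lemma}

\begin{proof}
Let $B$ be the largest scale with $B\le\delta\lambda$. Then $B>\delta\lambda/2\ge B_0J_j$. Consider a block of scale $B$ inside $(t_0,t_1]$. Its set $K$ contains $R_j$. It also contains $\pi_{t_0}$, because $\lambda<2B/\delta$. By Lemma~\ref{lem:rm} and \eqref{eq:solve}, the sum of $g_t(\pi)$ over the block is at most $4\delta B$. These blocks cover all but at most $2B\le2\delta\lambda$ rounds of the interval.
\end{proof}

Let $\Phi_t=\max_{\pi\in\Pi}\sum_{\tau\le t}g_\tau(\pi)$, with $\Phi_0=0$. The maximum is attained by $\pi_t$. Call $t\ge1$ a \emph{record} if $\Phi_t-9\delta t>\Phi_{t_0}-9\delta t_0$ for all $0\le t_0<t$. For a record $t$ and any $t_0<t$,
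\begin{equation}\label{eq:rec}
\sum_{t_0<\tau\le t}g_\tau(\pi_t)\ \ge\ \Phi_t-\Phi_{t_0}\ >\ 9\delta(t-t_0).
\end{equation}
Let $\mathcal T_C$ be the set of records $t$ with $C\subseteq\pi_t$. We bound its size by an induction on common parts, of the kind used in sunflower arguments.

\begin{lemma}[Records]\label{lem:rec}
If $0\le j\le w$ and $|C|=w-j$, then $|\mathcal T_C|\le4c_0J_j$.
\end{lemma}

\begin{proof}
We use induction on $j$. Assume that $\mathcal T_C$ is nonempty, and let $t_0$ be its first element. Call $t\in\mathcal T_C$ \emph{late} if $t-t_0\ge c_0J_j$. At most $\lceil c_0J_j\rceil\le2c_0J_j$ elements are not late. If $j=0$, then $\pi_t=C=\pi_{t_0}$ for all $t\in\mathcal T_C$. A late record would then violate Lemma~\ref{lem:int}, by \eqref{eq:rec}. This proves the base case.

Let $j\ge1$. Group the late records by the value of $\lfloor\log_{1+\delta}(t-t_0)\rfloor$. There are at most $\Gamma$ groups. Fix one, let $t_1$ be its first element, and put $\lambda=t_1-t_0$. Every $t$ in the group has $t-t_1\le\delta\lambda$, so \eqref{eq:rec} gives
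\[
\sum_{t_0<\tau\le t_1}g_\tau(\pi_t)>9\delta\lambda-\delta\lambda=8\delta\lambda .
\]
Let $y$ and $\bar v$ be the averages of $y_\tau$ and $v_\tau$ over $(t_0,t_1]$. Let $\theta$ be the minimum of $v(\pi_t,y)$ over the group. Then $\theta>\bar v+8\delta$.

Since $C\subseteq\pi_{t_0}$, Lemma~\ref{lem:int} shows that every $\pi\subseteq C\cup R_j$ has $v(\pi,y)\le\bar v+6\delta<\theta-2\delta$. By Lemma~\ref{lem:seed}, the family $\mathcal F(y,\theta,C)$ is $(\Gamma/m_j)$-small.

Take a cover $\mathcal G$, and discard its members that lie in no member of the family. Each remaining $G$ is disjoint from $C$ and has $|G|\le j$. It is also nonempty, because the empty set has weight $1$. Every record of the group lies in $\mathcal T_{C\cup G}$ for some $G\in\mathcal G$. Since the seeding function is nonincreasing, $J_{j-i}\le J_j/m_j^{\,i}$. By induction, the size of the group is at most
\[
\sum_{G\in\mathcal G}4c_0J_{j-|G|}
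\le4c_0J_j\sum_{G\in\mathcal G}m_j^{-|G|}
\le\frac{4c_0J_j}{\Gamma}\sum_{G\in\mathcal G}\Big(\frac\Gamma{m_j}\Big)^{|G|}
\le\frac{2c_0J_j}\Gamma .
\]
Summing over groups gives at most $2c_0J_j$ late records.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:rec} with $C=\emptyset$, there are at most $4c_0J_w\le\delta T$ records. The running maximum of $\Phi_t-9\delta t$ starts at $0$. It increases only at records, each time by at most $1$. Hence $\Phi_T\le10\delta T$, and
\[
\max_{x}v(x,\bar y)\le\frac1T\sum_tv_t+\epsilon\le\min_{y}v(\bar x,y)+\epsilon .
\]

Each round makes $\tO(1)$ calls, and each answer adds at most $w$ sequences. The seeds add $\tO(N/m_w)$ sequences. This gives the bounds on $k$ and $X$.

\textsc{Solve} uses $\tO(T)$ episodes in total. At scale $B$ there are $T/B$ blocks, each with
\[
d\le w(2B/\delta+1)+\sum_{j:\,B_0J_j\le B}|R_j| .
\]
By Lemma~\ref{lem:rm} these blocks use $\tO(T+\sum_j|R_j|T/J_j)$ episodes. There are $\tO(1)$ scales, which gives the bound on $E$.
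\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

\subsection{The Equilibrium}

The quantity $A_j$ changes sign when the players are exchanged, so the value of the game is $1/2$. Let $\pi^*$ bid $M-1$ and guess correctly. Against a pure strategy with a lower bid, $\pi^*$ obtains $\sum_jA_j\ge1-w\cdot\frac1{2w}=\frac12$. Against one with the same bid and some wrong guess, it obtains $\sum_jA_j\ge8$. Since $v=\frac12+\frac1{28w}\sum_jA_j$ for pure strategies,
\begin{equation}\label{eq:unique}
e(x,y)\ \ge\ v(\pi^*,y)-\frac12\ \ge\ \frac{1-y(\pi^*)}{56w}.
\end{equation}
The same bound holds for $x$. So $(\pi^*,\pi^*)$ is the unique NE. If $\epsilon\le1/(120w)$, every $\epsilon$-NE has $y(\pi^*)>1/2$.

\subsection{Best Responses Do Not Jump}

For a bid $b$, write $b_j$ for its prefix of length $j$. By symmetry we may speak of a best response of player 1 to a strategy $y$. For a node $u$, let $y(u)$ be the probability that the bid of $y$ has prefix $u$. The empty prefix has probability $1$. Let $y(u,p)$ be the probability that, in addition, the guess at $u$ is $p$. Put $\err(u)=y(u)-y(u,\kappa_u)$.

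By \eqref{eq:pay}, a best response guesses correctly, and its bid maximizes
\begin{equation}\label{eq:U}
U(b)=\Ex\,\sgn(b-b')-\frac1{2w}\sum_{j=1}^w\Ex\, h\Big(\frac{b_j-b'_j}m\Big)
-4\sum_{j=1}^w\ \sum_{u\text{ of level }j}\err(u)\sgn(b_j-u),
\end{equation}
where $b'$ is the random bid of $y$.

Fix a bid $f$. Its \emph{boundary} $\partial f$ consists of $f$ itself and, for each $j$, all nodes $u>f_j$ of level $j$ with prefix $f_{j-1}$. Every bid $b'\ge f$ has a prefix in $\partial f$. For $u\in\partial f$ of level $j$, put $D(u)=u-f_j+1\in\{1,\dots,m\}$. We say that $u$ is
\[
\textit{guessed}\ \text{ if }\ y(u,\kappa_u)>\frac{y(u)}2,
\qquad
\textit{heavy}\ \text{ if }\ y(u)>\frac{D(u)}{80wLm}\,y(f_{j-1}).
\]
The boundary nodes of level $j$ have total probability at most $y(f_{j-1})$. Hence
\begin{equation}\label{eq:heavy}
\sum_{u\in\partial f\text{ heavy, of level }j}D(u)\le80wLm .
\end{equation}

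\begin{lemma}\label{lem:jump}
Suppose that no heavy node of $\partial f$ is guessed, and that at most $L$ nodes of $\partial f$ are guessed at each level. Then $U(b)<U(f)$ for every $b>f$.
\end{lemma}

\begin{proof}
Put $a_j=y(f_{j-1})\min\{b_j-f_j,m\}/(wm)\ge0$. Call a node $u\in\partial f$ of level $j$ \emph{passed} if $u\le b_j$. We compare the three terms of \eqref{eq:U} at $b$ and at $f$.

\emph{First term.} The difference $\sgn(b-b')-\sgn(f-b')$ is at most $2$, and it vanishes unless $f\le b'\le b$. Every such $b'$ has a passed prefix. So the first term increases by at most $2\sum_{u\text{ passed}}y(u)$.

\emph{Third term.} The difference $\sgn(b_j-u)-\sgn(f_j-u)$ is nonnegative for all $u$, and is at least $1$ for passed $u$. So the third term, with its sign, decreases by at least $4\sum_{u\text{ passed}}\err(u)$.

A passed node that is not guessed has $2y(u)-4\err(u)\le0$. A passed node of level $j$ forces $b_j>f_j$, so it has $D(u)\le2\min\{b_j-f_j,m\}$. If it is guessed, then it is not heavy, and $2y(u)\le a_j/(20L)$. The first and third terms together therefore increase by at most $\sum_ja_j/20$.

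\emph{Second term.} Let $\Theta$ be the increase of the toll $\frac1{2w}\sum_j\Ex\, h(\cdot)$. Since $h$ is strictly increasing and $b>f$, we have $\Theta>0$. If $b'_{j-1}=f_{j-1}$, then $|f_j-b_j'|<m$. Since $h'\ge1/9$ on $[-2,2]$, the value of $h$ at level $j$ then increases by at least $\min\{b_j-f_j,m\}/(9m)$. Thus $\Theta\ge\sum_ja_j/18$.

Altogether, $U(b)-U(f)\le0.9\,\Theta-\Theta<0$.
\end{proof}

\subsection{A Referee Who Does Not Know the Keys}

We simulate the algorithm with a referee who learns keys gradually. A node is \emph{open} once its key has been shown to her, and \emph{hidden} before that. She may \emph{test} a value $p$ at a hidden node $u$, and learns whether $\kappa_u=p$. She never repeats a test, and she skips tests at open nodes. A node of level $j$ is \emph{cracked}, and at once opened, when a test at it is positive or when it has received at least $n_j/2$ tests.

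Given everything she has seen and the randomness of the algorithm, the hidden keys are independent. Each is uniform on its untested values, of which there are more than $n_j/2$.

The referee maintains a \emph{frontier} $f$, initially $0$. She keeps open all bids below $f$, and all nodes $u\le f_j$ of each level $j<w$. None of these nodes lies in $\partial f'$ for any $f'\ge f$. A \emph{move} increases $f$ by one. Whenever $\partial f$ contains a cracked node, she makes a \emph{forced} move and charges it to one such node. She repeats this until all of $\partial f$ is hidden. If $f$ reaches $M$, the simulation stops. It also stops if the algorithm is about to exceed $X_0=N/(500wm)$ sequences.

She handles the operations of the algorithm as follows.

\begin{itemize}
\item \emph{Payoffs.} When a terminal sequence $(u,p)$ enters the restricted game, she tests $p$ at $u$. She then knows the payoffs of all covered histories. The distribution of histories in an episode does not depend on the keys, so she can also simulate episodes.

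\item \emph{Internal calls.} Every guess that $y$ makes at a hidden node $u$ has been tested and is wrong. So $\err(u)=y(u)$, and she can compute $U$. No boundary node is guessed, so the oracle's bid is at most $f$ by Lemma~\ref{lem:jump}. If it equals $f$, she makes one move. She now knows all keys of the response and returns it.

\item \emph{External calls.} She performs a \emph{probe}. At every heavy $u\in\partial f$, she tests the value $p$ with $y(u,p)>y(u)/2$, if there is one. If these tests crack some node, she makes the forced moves and probes again at the new frontier. Otherwise no heavy node of $\partial f$ is guessed. She then opens $f$, returns the best bid $b\le f$ under the oracle's tie order together with its keys, and makes one move.

She can identify this bid. Indeed, each node $u$ of level $j$ that is still hidden has $u>f_j$, so it contributes the same amount to \eqref{eq:U} for all $b\le f$.

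\item \emph{Output.} Let $u^*$ be the node $m-1$ of level $1$. If the output $y$ has $y(u^*,p)>1/2$ for some $p$, she tests $p$ at $u^*$.
\end{itemize}

After each answer the frontier is above the returned bid. So a call that causes an unforced move is not idle, and there are at most $k$ unforced moves. Every probe is followed by a move, so there are at most $M$ probes.

Call a probe \emph{bad} if, at its start, more than $L$ boundary nodes of some level are guessed. By Lemma~\ref{lem:jump}, the simulation agrees with the real run until a bad probe occurs.

\begin{lemma}\label{lem:bad}
The probability that some probe is bad is at most $1/16$.
\end{lemma}

\begin{proof}
Condition on the past at the start of a probe. All boundary nodes are hidden, and there are at most $m$ of them per level. They are guessed independently, each with probability at most $2/n$. So a given level has more than $L$ guessed nodes with probability at most $(2m/n)^{L+1}\le2^{-L}$. A union bound over levels and probes gives $wM2^{-L}\le1/16$.
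\end{proof}

\begin{lemma}\label{lem:forced}
The expected number of forced moves is at most $M/50$.
\end{lemma}

\begin{proof}
For a node $u$ of level $j$, let $d_f(u)$ be the number of bids $f'\ge f$ with $u\in\partial f'$. This number does not increase with $f$. It is always at most $m^{w-j+1}$, and it is at most $D(u)m^{w-j}$ when $u\in\partial f$. If $u$ is cracked at frontier $f$, at most $d_f(u)$ moves are ever charged to it.

Give a test at $u$, made at frontier $f$, the weight $d_f(u)/n_j$. Let $W$ be the total weight of all tests. A test is positive with conditional probability at most $2/n_j$. So nodes cracked by a positive test are charged at most $2\,\Ex W$ moves in expectation.

Now consider a node $u$ cracked at frontier $f$ because it has received at least $n_j/2$ tests. Each of those tests has weight at least $d_f(u)/n_j$, by monotonicity. So these nodes are charged at most $2W$ moves in total. The expected number of forced moves is therefore at most $4\,\Ex W$.

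Outside probes there are at most $X_0+1$ tests, each of weight at most $m/n$. Since $X_0=nM/(500m)$, their total weight is at most $M/500+m/n\le M/400$. A test in a probe has weight at most $D(u)/n$. By \eqref{eq:heavy} and \eqref{eq:n}, one probe has total weight at most $80w^2Lm/n\le1/400$. Hence $W\le M/200$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Uniqueness follows from \eqref{eq:unique}. Suppose that the real run outputs an $\epsilon$-NE with $k\le M/4$ and $X\le X_0$, and that no probe is bad. We claim that the simulation ends with $f\ge M/2$.

This is clear if it stops at $f=M$. Otherwise it reproduces the whole run. By \eqref{eq:unique} the output has $y(u^*,\kappa_{u^*})>1/2$, so $u^*$ is open at the end. After the forced moves, $u^*$ is therefore not in $\partial f$. But $u^*\in\partial f$ whenever $f<M-M/m$. So $f\ge M-M/m\ge M/2$.

At most $M/4$ of these moves are unforced, so at least $M/4$ are forced. By Lemmas~\ref{lem:bad} and~\ref{lem:forced} and Markov's inequality, the probability of success within the budget is at most $1/16+2/25<1/6$.
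\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
\emph{Upper bound.} Constant seeding makes at most $P'm^w$ calls, for some $P'=\tO(1)$. If $k<P'$, read the whole game, so that $X\le2N=\tO(N/k^{1/w})$. Otherwise take $m=(k/P')^{1/w}$. For small $c_w$ we have $m^{w+1}\le N$, and Corollary~\ref{cor:const} gives $X=\tO(N/m)=\tO(N/k^{1/w})$.

\emph{Lower bound.} Take $m=\lceil(4k)^{1/w}\rceil$ and $n=\lfloor N/(wm^w)\rfloor$. Since $L=\mathcal O(\log N)$, condition \eqref{eq:n} holds when $c_w$ is small enough. The Counter Game then has between $N/2$ and $N$ terminal sequences per player. By Theorem~\ref{thm:lower}, the budget for $X$ must exceed $N/(1000wm)$.

Finally, take the largest allowed $k$ in this lower bound. Every algorithm then needs a budget of $\tilde\Omega(N^{w/(w+1)})$ for $k+X$, and Corollary~\ref{cor:const} matches it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:support}]
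Take $m=2$, equality in \eqref{eq:n}, and $\epsilon=1/(120w)$. Then $N=\Theta(w^42^w)$, so $w=\Theta(\log N)$ and $M=\Theta(N/\log^4N)$. Also $X_0\ge wM$.

Replace each guess by a balanced binary tree of consecutive choices of the same player. This preserves the terminal sequences, the reduced strategies and the payoffs. Now $|S|=\Theta(N)$, and $\pi^*$ plays actions at $\mathcal O(w\log N)$ infosets.

Visiting a terminal node requires at most two new sequences, so the first claim follows from Theorem~\ref{thm:lower}.

For a plain method, let $\ell$ be the number of distinct responses, summed over the two players. Then $k\le\ell+2$ and $X\le w\ell$. If $\ell\le M/4-2$, both budgets of Theorem~\ref{thm:lower} are met. So $\ell>M/4-2$ in the worst case.

Distinct responses of a player have distinct bids, and so they reach distinct infosets at level $w$. This proves the second claim. It also shows that every new response enlarges the restricted game. RMDO adds at most two responses at a time, which proves the third claim.
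\end{proof}

\end{document}
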